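# Iterated Norm-Checked Vector Addition Computes Every Finite Function with Zero Error and Perfect Residual Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Duan and Canny, users secret-share vectors among a few servers, and the servers check L2-norms and publish a sequence of sums. We prove that these operations suffice to compute *every* function on a finite domain, with no error. Each user submits one vector, once. Any coalition of actively cheating users learns at most the residual function, which is the function with the honest inputs fixed. A coalition of fewer than half of the users learns only the output. Privacy is perfect, assuming that the norm check is ideal, that the servers follow the protocol, and that one server is uncorrupted. The main step is a protocol over private channels with the same guarantees against passive coalitions. It settles the feasibility question for the "best possible" information-theoretic computation of Halevi, Ishai, Kushilevitz and Rabin with perfect privacy and perfect correctness. We also prove that verification is necessary. Without it, the sum capped at 2 has no perfectly private computation against arbitrary active coalitions, for any $n\ge3$ users. These are feasibility results, and the vectors are far too long for practical use.

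## 1 Introduction

Much of privacy-preserving data mining is built on one operation, the addition of vectors held by different users. Duan and Canny [12] made this into a general framework. Users share their vectors additively among a few servers, an iterative algorithm consumes the sums, and a zero-knowledge (ZK) bound on each vector's L2-norm limits what a cheater can do. Later work kept this architecture and improved the proofs [11, 7].

Three limitations appear in [12]. Only algorithms with a summation form are supported, and general algorithms are left for future work. The intermediate sums may reveal more than the final result. Finally, the norm bound limits a cheater's influence but does not force her to act like a user with a legitimate input. We ask whether any of these limitations is inherent.

Some restriction on privacy is unavoidable. Every function can be computed with perfect privacy against a passive minority [4, 9], but even OR cannot be computed privately against larger coalitions [10]. Halevi, Ishai, Kushilevitz and Rabin [13] therefore proposed *best possible* information-theoretic security: a minority learns only the output, and every other coalition learns at most the residual function. They gave protocols for particular classes of functions and left the general case open. Residual privacy was already known to be achievable for all functions when a trusted dealer supplies correlated randomness [3].

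Computation from a *single* sum has been studied under the name of additive randomized encodings [14]. With perfect privacy this model is weak, and already fails for capped sums [14]. Bitansky, Erabelli, Garg and Ishai [5] showed that it is universal with statistical privacy against the evaluator. The general constructions in [14, 6] that also tolerate colluding users are computational and rely on obfuscation.

**1.1 Our Results** We show that none of the three limitations is inherent, and that removing them requires no statistical error. Let $f$ be any function of $n$ inputs with finite domain $X$.

1. There is a protocol for $f$ over private channels, with no dealer, that never errs and has perfect best possible privacy against passive coalitions (Theorem 3.2). It takes $O(n^3)$ rounds and $2^{O(n^2)}|X|\log|X|$ bits. For fixed $n$ this is nearly linear in the number of entries of the truth table.

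2. The same guarantees hold against *active* users in the framework of [12], with passive servers and an ideal norm check (Theorem 3.3). Each user submits one vector. The servers check that its norm is at most 1 and open $O(n^3)$ adaptively chosen sums.

3. Verification cannot be dropped (Theorem 4.1). Without it, perfect residual privacy against active coalitions is impossible for the capped sum of $n\geq 3$ inputs. This holds for any fixed number of iterations, and also over private channels with broadcast.

Together with [14], this shows that iteration and verification are jointly sufficient for perfect security, and that neither suffices alone.

The new tool is a protocol that samples an element of a non-abelian group so that each user learns her own coset of it and every coalition remains suitably ignorant (Theorem 3.1). It replaces the trusted dealer. Several other ingredients are borrowed. Permuted truth tables and equality tests by linearly independent vectors come from dealer-based protocols [3]. Finishing with an honest-majority protocol follows [13], and sending a message through a public sum is in the spirit of [8]. Finite groups in which generators can be deleted by retractions are used for a different purpose in [2].

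## 2 Preliminaries

There are $n\ge2$ users and $\kappa\ge2$ servers. User $i$ holds $x_i$ in a finite set $X_i$, and $f$ is defined on $X=\prod_i X_i$, where $|X|\ge2$. We write $C$ for the set of corrupted users and $H=[n]\setminus C$ for the honest ones. Subscripts such as $x_H$ and $X_H$ denote restriction to a set of users. Users can sample uniformly from any finite set.

**Threat Model** *The adversary is computationally unbounded. Before the execution it takes control of an arbitrary set $C$ of users, who may behave arbitrarily. It also reads all data of up to $\kappa-1$ servers. All servers follow the protocol.*

**2.1 The Computation** Fix a modulus $\phi\ge2$. Norms on $\mathbb Z_\phi^m$ are computed from the representatives of least absolute value. An *additive scheme* has four steps.

1. User $i$ applies a randomized encoder to $x_i$ to get $w_i\in\mathbb Z_\phi^{m_i}$, and shares it additively among the servers. She takes no further part.
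2. For each $i$, an ideal check announces whether $|w_i|_2\le1$.
3. For $t=1,\dots,T$, the servers open
$$A^{(t)}=\sum_{i=1}^n\Lambda_i^{(t)}w_i .$$
The matrices $\Lambda_i^{(t)}$ are public functions of the verdicts and the earlier sums.
4. The output is a function of the *transcript*, which consists of the verdicts and the sums.

Step 3 is the iteration of [12], with a local update that is linear in $w_i$. The servers can therefore apply the update directly to their shares. An *unchecked* scheme omits step 2.

The adversary's shares of the honest vectors are uniform and independent of those vectors. Hence its choice of $w_C$ is independent of $w_H$. The last server's share of each $A^{(t)}$ is determined by $A^{(t)}$ and the other shares. It thus suffices to study the transcript for each fixed $w_C$.

We also use *channel protocols*, in which the users exchange messages over pairwise private channels on a fixed schedule. The *view* of a coalition consists of its inputs, its random tapes and the messages it receives.

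**2.2 Leakage by the Sums** The *residual function* of $x_H$ is the map $y\mapsto f(x_H,y)$ on $X_C$. We write $x_H\sim x'_H$ if the two residual functions are equal. For $H=[n]$ this means $f(x)=f(x')$. For example, if $f$ is the maximum, the residual function reveals the largest honest input and nothing else.

**2.3 Security Properties** We require the following of an additive scheme.

1. **Validity and correctness.** There are maps $\xi_i:\mathbb Z_\phi^{m_i}\to X_i$ that send every honest encoding of $x_i$ to $x_i$. For *all* vectors $w_1,\dots,w_n$, the output is $f(\xi_1(w_1),\dots,\xi_n(w_n))$.
2. **Residual privacy.** For every $C$ and $w_C$, the transcript has the same distribution for $x_H$ and $x'_H$ whenever $x_H\sim x'_H$.
3. **Minority privacy.** For every $C$ with $|C|<n/2$ and every $w_C$, the distribution of the transcript depends on $x_H$ only through the output.

Property 1 says that a cheater can choose her input but cannot otherwise affect or block the output.

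**2.4 Bounding the L2-Norm** Our theorems treat the check as ideal. For the bound 1 it can be realized by the random projections of [12], with no false rejections.

LEMMA 2.1. *Let $\phi\ge5$, and let $c$ have independent entries $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The event $c\cdot w\in\{-1,0,1\}\pmod\phi$ has probability 1 if $|w|_2\le1$, and at most $7/8$ otherwise.*

*Proof.* The first claim is clear. Suppose that some $|w[j]|\ge2$, and fix the other entries of $c$. The possible projections are $a-w[j]$, $a$ and $a+w[j]$ for some $a$. If all three were accepted, then $w[j]=\pm2$, and we would need both $a=-1$ and $a=1$. So the rejection probability is at least $1/4$.

Otherwise two entries of $w$ are $\pm1$. Fixing the remaining entries of $c$ leaves five distinct possible residues, each of probability at least $1/16$. At least two of them are rejected. ∎

The user can prove that $N$ committed projections lie in $[-1,1]$ with the ZK tools of [12]. This realization has soundness error $(7/8)^N$ per user, plus that of the ZK tools.

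## 3 Perfectly Private Computation of Any Function

We first construct a channel protocol for passive users. Section 3.3 turns it into an additive scheme for active users.

**3.1 Basic Computation** A *commuting system* is a finite group $\Gamma$ with a subgroup $\Gamma_H$ for each $H\subseteq[n]$ of size at least 2, such that $\Gamma_H$ and $\Gamma_{H'}$ commute elementwise when $H\cap H'=\emptyset$. Let $\Gamma_{-i}$ be the subgroup generated by all $\Gamma_H$ with $i\notin H$.

A *coset sampler* is a channel protocol without inputs. Its random tapes determine an element $\gamma$ of the subgroup generated by all the $\Gamma_H$, with two properties.

* **(S1)** User $i$ obtains an element $\gamma_i\in\Gamma_{-i}\gamma$.
* **(S2)** Let $|H|\ge2$ and $g\in\Gamma_H$, and let $U$ be the view of $[n]\setminus H$. Then $(U,\gamma)$ and $(U,g\gamma)$ have the same distribution.

Section 3.2 constructs a coset sampler for every commuting system. We need two such systems.

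*The permutation system.* Here $\Gamma$ is the symmetric group on $X$. The subgroup $\Gamma_H$ consists of the maps $(z_H,z_C)\mapsto(g(z_H),z_C)$, where $g$ permutes $X_H$ and $g(z_H)\sim z_H$ for all $z_H$. These maps preserve $f$, so $f(\gamma z)=f(z)$ for all $z$. Elements of $\Gamma_{-i}$ do not change coordinate $i$. By (S1), user $i$ therefore learns $(\gamma z)_i$ for every $z\in X$.

*The matrix system.* Here $\Gamma=GL_n(\mathbb F_2)$, and $\Gamma_H$ consists of the invertible matrices that agree with the identity outside the block $H\times H$. Left multiplication by $\Gamma_{-i}$ does not change row $i$. So user $i$ learns row $i$ of the sampled matrix.

The computation of $f$ proceeds as follows.

1. Each user replaces $x_i$ by a fixed representative of its class under $\sim$.
2. The users sample $\gamma$ from the permutation system. Independently, for each $z\in X$, they sample $\beta_z$ from the matrix system.
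3. User $i$ forms a vector $d_i$ with one block in $\mathbb F_2^n$ for each $z\in X$:
$$d_i[z]=\begin{cases}0&\text{if }(\gamma z)_i=x_i,\\ \text{row } i\text{ of }\beta_z&\text{otherwise.}\end{cases}$$
4. For each pair $i<j$, user $i$ sends user $j$ a uniform vector $\rho_{ij}=\rho_{ji}$ of the same length. User $i$ sets $e_i=d_i+\sum_{j\ne i}\rho_{ij}$.
5. The users run the BGW protocol on the inputs $e_1,\dots,e_n$. It finds the $z$ for which block $z$ of $\sum_i e_i$ is zero, and outputs $f(z)$.

We use BGW in the following form [4, 1]. A Boolean circuit of size $s$ and AND-depth $D$ can be evaluated by a channel protocol with $O(D+1)$ rounds and $s\cdot\mathrm{poly}(n)$ bits. All users always obtain the correct output. For a passive coalition of size less than $n/2$, the distribution of its view depends only on its own inputs and the output.

**3.2 Coset Sampling Protocol**

**3.2.1 Overview** If $\Gamma$ is abelian, each set $H$ can agree on a random element of $\Gamma_H$, and $\gamma$ can be their product. In general the order of the factors matters. Property (S2) then asks every set $H$ to supply the leftmost factor.

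We resolve this by passing to a larger group. Its elements record, for each graph $F$ on the users, what the product would have been if only the cliques of $F$ had contributed. We sample these records in order of increasing $F$. Given the records for the proper subgraphs, the remaining freedom is a coset of one fixed subgroup. Any user touched by a connected $F$ can make this choice without knowing the other users' data. She can then communicate it using only values that the recipients are entitled to learn.

**3.2.2 Tools** Let $K$ be the set of all pairs of users, and let $D_i\subseteq K$ be the set of pairs containing $i$. We regard each $F\subseteq K$ as a graph whose vertices are the endpoints of its edges. A set $H$ with $|H|\ge2$ is a *clique* of $F$ if all pairs in $H$ belong to $F$.

**The cover.** Consider the group of all functions from subsets of $K$ to $\Gamma$, under pointwise multiplication. For $g\in\Gamma_H$ define
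$$[g,H](F)=\begin{cases}g&\text{if $H$ is a clique of }F,\\1&\text{otherwise.}\end{cases}$$
Let $\Omega_F$ be generated by the elements $[g,H]$ for which $H$ is a clique of $F$, and put $\Omega=\Omega_K$. Generators belonging to disjoint sets commute.

**Retractions.** Define homomorphisms $\pi_F$ by $(\pi_Fv)(F')=v(F\cap F')$. They satisfy $\pi_F\pi_{F'}=\pi_{F\cap F'}$. The map $\pi_F$ fixes $[g,H]$ if $H$ is a clique of $F$, and sends it to 1 otherwise. Hence $\pi_F$ maps $\Omega$ onto $\Omega_F$ and fixes $\Omega_F$ pointwise. Note that $\Omega_\emptyset=\{1\}$. Put
$$B_F=\{b\in\Omega_F:\ \pi_{F'}b=1\text{ for all }F'\subsetneq F\}.$$

**Parts.** For $v\in\Omega$ and $D\subseteq K$, the *$D$-part* of $v$ is
$$v|_D=(\pi_{K\setminus D}v)^{-1}\,v .$$
For a single edge $e$ we write $v|_e$.

**3.2.3 Protocol CSP (Coset Sampling Protocol)** Each user $i$ computes an element $s_{i,F}\in\Omega_F$ for every $F\subseteq K$. The graphs are processed in order of size, starting from $s_{i,\emptyset}=1$.

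1. **Idle Users**: If $i$ is not a vertex of $F$, then $s_{i,F}=1$.
2. **Disconnected Graphs**: If $F$ is disconnected, each vertex $i$ sets $s_{i,F}=s_{i,F_1}$, where $F_1$ is the component containing $i$.
3. **Choice**: If $F$ is connected, each vertex $i$ computes
$$M_{i,F}=\{s\in\Omega_F:\ \pi_{F'}s=s_{i,F'}\text{ for all }F'\subsetneq F\}.$$
Fix a public rooted spanning tree of $F$. Its root $r$ chooses $s_{r,F}$ uniformly from $M_{r,F}$.
4. **Propagation**: Along each edge $e$ of this tree, the parent $i$ sends $s_{i,F}|_e$ to the child $j$. The child takes as $s_{j,F}$ the unique element of $M_{j,F}$ with that $e$-part.

When all graphs have been processed, user $i$ outputs $\gamma_i=s_{i,K}(K)$.

THEOREM 3.1. *For every commuting system, CSP is well defined and is a coset sampler. It takes $O(n^3)$ rounds and at most $2^{n^2}\lceil\log_2|\Gamma|\rceil$ bits.*

The proof is in Appendix A.

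THEOREM 3.2. *For every $f$ on a finite domain $X$, the channel protocol of Section 3.1 always outputs $f(x)$. For every passive coalition $C$ and every $x_C$:*

1. *the view of $C$ has the same distribution for $x_H$ and $x'_H$ whenever $x_H\sim x'_H$;*
2. *if $|C|<n/2$, the same holds whenever $f(x_H,x_C)=f(x'_H,x_C)$.*

*The protocol takes $O(n^3)$ rounds and $2^{O(n^2)}|X|\log|X|$ bits.*

*Proof.* Step 1 changes neither $f(x)$ nor any residual function, as one sees by replacing one coordinate at a time. So assume that all inputs are representatives.

*Correctness.* The pads cancel, so $\sum_i e_i=\sum_i d_i$. The rows of $\beta_z$ are linearly independent. Hence block $z$ of this sum vanishes exactly when $\gamma z=x$. There is exactly one such $z$, and $f(z)=f(\gamma z)=f(x)$.

*Claim 1.* If $|H|\le1$, equivalent inputs are equal after step 1. So let $|H|\ge2$. Let $U_0$ be the view of $C$ while sampling $\gamma$, and $U_z$ its view while sampling $\beta_z$. Put $S=\sum_{i\in H}d_i$. We first show that the distribution of
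$$\big(U_0,\ (U_z)_{z\in X},\ S\big)\tag{3.1}$$
depends only on the class of $x_H$.

Let $J_z=\{i\in H:(\gamma z)_i\ne x_i\}$, and let $1_{J}$ denote the indicator row vector of a set $J$. Then $S[z]=1_{J_z}\beta_z$. For any nonempty $J,J'\subseteq H$, some $g$ in the matrix group $\Gamma_H$ satisfies $1_Jg=1_{J'}$. By (S2), the pairs $(U_z,1_J\beta_z)$ and $(U_z,1_{J'}\beta_z)$ have the same distribution.

The samplers are independent. So, conditioned on $(U_0,\gamma)$, the joint distribution of the pairs $(U_z,S[z])$ depends only on which $J_z$ are empty. That is, it depends only on
$$Z(\gamma,x_H)=\{z\in X:(\gamma z)_H=x_H\}.$$
Thus the distribution of (3.1) is determined by that of $(U_0,Z(\gamma,x_H))$.

If $x_H\sim x'_H$, exchanging $x_H$ and $x'_H$ defines an element $g$ of the permutation group $\Gamma_H$. It satisfies $Z(g\gamma,x'_H)=Z(\gamma,x_H)$. By (S2), the pairs $(U_0,Z(\gamma,x_H))$ and $(U_0,Z(\gamma,x'_H))$ have the same distribution. This proves the assertion about (3.1).

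It remains to generate the rest of the view from (3.1) and $x_C$. The pads known to $C$ are uniform and independent of step 2. Given these pads and all of step 2, the pads inside $H$ make $(e_i)_{i\in H}$ uniform subject to
$$\sum_{i\in H}e_i=S+\sum_{i\in H,\,j\in C}\rho_{ij}.$$
The vectors $e_j$ with $j\in C$ are determined by the view of $C$ so far. Step 5 can then be run on $e_1,\dots,e_n$ with fresh randomness.

*Claim 2.* Fix all tapes used in steps 2–4. The view of $C$ in these steps, and its vectors $e_C$, do not depend on $x_H$. By the privacy of BGW, its view in step 5 depends only on $e_C$ and $f(x)$.

*Complexity.* The samplers run in parallel. Their groups satisfy $\log_2|X|!\le|X|\log_2|X|$ and $\log_2|GL_n(\mathbb F_2)|\le n^2$. The circuit in step 5 adds the $e_i$, tests each block for zero, and takes the XOR of binary codes of $f(z)$ over the zero blocks. It has size $O(|X|(n^2+\log|X|))$ and AND-depth $\lceil\log_2 n\rceil$. The bounds follow from Theorem 3.1. ∎

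**3.3 From Channels to Verified Vector Addition** Let $\Pi$ be the protocol of Theorem 3.2, with its messages written as 0/1 vectors over $\mathbb Z_\phi$. Because $\Pi$ is perfectly correct and perfectly private, its guarantees hold for *every* choice of the corrupted tapes. We may therefore let each user choose her tape as she likes, provided she is bound to it. The norm check provides this binding.

A *plan* for user $i$ is a triple $h=(x_i,r_i,p_i)$. It consists of an input, a tape for $\Pi$, and a pad over $\mathbb Z_\phi$ for each message that she receives in $\Pi$. The coordinates of $w_i$ are indexed by her plans. Fix a public default plan for each user.

1. **Encoding**: User $i$ chooses $r_i$ and $p_i$ uniformly and submits the standard basis vector indexed by $(x_i,r_i,p_i)$.
2. **Verification**: After the norm check, the servers open the coordinate sum of each $w_i$, in a separate position for each user. A user whose vector fails the check, or whose coordinate sum is not 1, is assigned her default plan.
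3. **Iteration**: For each round of $\Pi$ the servers open one sum, with a block for every message of that round. In the block for a message from $i$ to $j$, user $i$ contributes the message, user $j$ contributes her pad, and everyone else contributes zero.
4. **Output**: In a last sum, user 1 contributes her output from $\Pi$ and everyone else contributes zero.

These contributions have the required linear form. A plan $h$ and the earlier sums determine the messages that user $i$ has received, by subtraction of her pads. They therefore determine her next contribution. Take that contribution as column $h$ of $\Lambda_i^{(t)}$, using zero where it is undefined. For a user on her default plan, take $\Lambda_i^{(t)}=0$ and add her publicly computable contribution after the opening.

THEOREM 3.3. *For every $f$ on a finite domain $X$ and every $\phi\ge2$, this additive scheme has validity and correctness, residual privacy, and minority privacy in the threat model of Section 2, with an ideal norm check. It opens $O(n^3)$ sums of total length $\ell=2^{O(n^2)}|X|\log|X|$. The submitted vectors have length at most $\phi^{\,2^{O(n^2)}|X|\log|X|}$.*

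*Proof.* A vector of norm at most 1 is zero or a signed basis vector. If its coordinate sum is 1 modulo $\phi$, it is a basis vector. So every $w_i$ determines a plan, either its own or the default. Let $\xi_i(w_i)$ be the input in that plan. By induction on rounds, the scheme carries out $\Pi$ on the planned inputs and tapes. Since $\Pi$ is correct for all tapes, property 1 holds.

Now fix $w_C$. This fixes the corrupted plans $(x_C,r_C,p_C)$. It also fixes everything published in step 2, since honest users always pass with coordinate sum 1.

A block with an honest recipient is masked by a fresh uniform pad. These blocks are jointly uniform and independent of the execution of $\Pi$. A block with a corrupted recipient is a message received by $C$, plus a fixed pad. Hence the transcript can be generated from the output and the view of $C$ in $\Pi$, conditioned on its tapes being $r_C$.

The tapes are part of the view, and $r_C$ has positive probability independent of the inputs. The equalities of distributions in Theorem 3.2 therefore survive this conditioning. This gives properties 2 and 3. The length bounds follow by counting the messages and random choices of $\Pi$. ∎

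## 4 Limits of Computation Without Verification

The scheme above relies on a single nonlinear test per user. We show that this test is needed, however many sums are opened. The same argument shows that Theorem 3.2 cannot be extended to active coalitions.

THEOREM 4.1. *Let $n\ge3$, $X_i=\{0,1,2\}$ and $f(x)=\min(2,\sum_i x_i)$. Put $x=(1,0,\dots,0)$ and $x'=(2,0,\dots,0)$.*

1. *In every unchecked additive scheme with residual privacy for $f$, the transcripts on $x$ and $x'$ have the same distribution.*
2. *Consider a channel protocol that also has a broadcast channel. Suppose that the distribution of every active coalition's view depends on $x_H$ only through the residual function. Then the broadcasts on $x$ and $x'$ have the same distribution.*

*In either case the public transcript cannot distinguish the outputs 1 and 2 on these inputs.*

*Proof.* Arrange the users in a cycle, with indices modulo $n$. Suppose that $M_i(a)$, for $a\in\{0,1,2\}$, are real matrices of compatible sizes such that
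$$M_i(a)M_{i+1}(b)\ \text{ depends on $(a,b)$ only through }\min(2,a+b),\quad\text{for every }i.\tag{4.1}$$
Let $P=\prod_i M_i(x_i)$ and $Q=\prod_iM_i(x'_i)$. In a product that goes twice around the cycle, (4.1) lets us move the capped total into the first factor and leave zeros elsewhere. Hence $PP=PQ=QP=QQ$. So $(P-Q)^2=0$, and $\operatorname{tr}P=\operatorname{tr}Q$. It suffices to write each transcript probability as a fixed linear combination of such traces.

*Part 1.* Fix a transcript $A$. Stack the matrices that would be used along $A$ into one matrix $\Lambda_i$ for each user. The transcript equals $A$ exactly when $\sum_i\Lambda_iw_i=A$. Let $I_i$ be the image of $\Lambda_i$, and put $J_i=I_i\cap I_{i+1}$. Let $p_i(y\mid a)$ be the probability that $\Lambda_iw_i=y$ on honest input $a$. With $Y=\{y\in\prod_iI_i:\sum_iy_i=A\}$, we have for every input $a$
$$\Pr[A\mid a]=\sum_{y\in Y}\prod_ip_i(y_i\mid a_i).$$

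For $y\in Y$ define matrices with rows $c\in J_{i-1}$ and columns $c'\in J_i$ by
$$M_i^y(a_i)[c,c']=p_i(y_i-c+c'\mid a_i).$$
For each $(c_i)\in\prod_iJ_i$, the map $y\mapsto(y_i-c_{i-1}+c_i)_i$ permutes $Y$. Averaging over these maps gives
$$\Pr[A\mid a]=\frac1{\prod_i|J_i|}\sum_{y\in Y}\operatorname{tr}\prod_iM_i^y(a_i).$$

We verify (4.1). Put $s=y_i+y_{i+1}-c+c''$. The pairs in $I_i\times I_{i+1}$ with sum $s$ are exactly $(y_i-c+c',\,y_{i+1}-c'+c'')$ for $c'\in J_i$. So entry $(c,c'')$ of $M_i^y(a_i)M_{i+1}^y(a_{i+1})$ equals
$$\Pr[\Lambda_iw_i+\Lambda_{i+1}w_{i+1}=s].$$
Take $H=\{i,i+1\}$. Since $n\ge3$, users $i-1$ and $i+2$ are in $C$. Therefore
$$A-s=\sum_{j\in C}y_j+c-c''\in\sum_{j\in C}I_j .$$
With no check, the coalition can submit vectors with $\sum_{j\in C}\Lambda_jw_j=A-s$. The entry is then the probability of the transcript $A$ under this attack. By residual privacy it depends only on $\min(2,a_i+a_{i+1})$.

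*Part 2.* Fix all broadcasts and all messages between users who are not adjacent on the cycle. Let $c$ and $c'$ range over the possible message strings on the two cycle edges at user $i$. Let $M_i(a)[c,c']$ be the probability that user $i$, with input $a$, produces her outgoing messages when fed the incoming ones. The probability of the fixed data in an honest execution is the trace of the product of these matrices.

Let all users outside $\{i,i+1\}$ send uniformly random strings. Each entry of $M_i(a)M_{i+1}(b)$ is then, up to a positive factor independent of $(a,b)$, the probability of an event in their view. So (4.1) holds. Summing over the non-broadcast messages completes the proof. ∎

Theorem 4.1 concerns perfect privacy and uses coalitions of size $n-2$. It does not address statistical privacy.

## 5 Conclusion and Future Work

Adaptive vector addition with one norm check per user computes every finite function without error. With passive servers and an ideal check, the sums reveal at most the residual function to any coalition, and only the output to a minority. Without the check, perfect security fails even for a capped sum.

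The construction is not practical. The channel protocol works with the whole truth table, and the vectors of Theorem 3.3 are exponentially longer than its communication. We do not know whether the factor $2^{O(n^2)}$ can be reduced to $2^{O(n)}$. The communication of the coset sampler is only logarithmic in the order of the group. It would therefore be useful to find data mining tasks whose residual equivalences are generated by small commuting systems.

## References

[1] G. Asharov and Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. *Journal of Cryptology*, 30(1), 2017.

[2] K. Auinger, J. Bitterlich, and M. Otto. Finite approximation of free groups I: the F-inverse cover problem. arXiv preprint, 2022.

[3] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, and A. Paskin-Cherniavsky. Non-interactive secure multiparty computation. In *CRYPTO 2014*.

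[4] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC '88*.

[5] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, 2025/1442.

[6] N. Bitansky and S. Freizeit. Robust additive randomized encodings from IO and pseudo-non-linear codes. Cryptology ePrint Archive, 2024/249.

[7] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. In *CRYPTO 2019*.

[8] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *Journal of Cryptology*, 1(1), 1988.

[9] D. Chaum, C. Crépeau, and I. Damgård. Multiparty unconditionally secure protocols. In *STOC '88*.

[10] B. Chor and E. Kushilevitz. A zero-one law for Boolean privacy. *SIAM Journal on Discrete Mathematics*, 4(1), 1991.

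[11] H. Corrigan-Gibbs and D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. In *NSDI 2017*.

[12] Y. Duan and J. Canny. Practical private computation and zero-knowledge tools for privacy-preserving distributed data mining. In *SDM 2008*.

[13] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin. Best possible information-theoretic MPC. In *TCC 2018*.

[14] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin. Additive randomized encodings and their applications. In *CRYPTO 2023*.

## A Proof of Theorem 3.1

We use four identities for parts, which are proved in Lemma 1 below.

**Statement** CSP is well defined. Its tapes determine a uniformly distributed $\omega\in\Omega$ such that
$$s_{i,F}=(\pi_F\omega)|_{D_i}\qquad\text{for all } i\text{ and }F.\tag{A.1}$$

**Proof** List the graphs in order of nondecreasing size. We define elements $\omega_F\in\Omega_F$ in this order, starting from $\omega_\emptyset=1$. We maintain two invariants for the graphs processed so far:

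* **(I1)** $s_{i,F}=\omega_F|_{D_i}$ for all $i$ and all processed $F$.
* **(I2)** Some $v\in\Omega$ satisfies $\pi_Fv=\omega_F$ for all processed $F$.

Let $F$ be the next graph, and put
$$L_F=\{u\in\Omega_F:\ \pi_{F'}u=\omega_{F'}\text{ for all }F'\subsetneq F\}.$$
By (I2), this set contains $\pi_Fv$. It is a fiber of the homomorphism $u\mapsto(\pi_{F'}u)_{F'\subsetneq F}$ on $\Omega_F$, whose kernel is $B_F$. So $L_F=(\pi_Fv)B_F$.

Any choice $\omega_F=(\pi_Fv)b$ with $b\in B_F$ preserves (I2), with $vb$ in place of $v$. Indeed, an earlier graph $F'$ does not contain $F$, so $\pi_{F'}b=\pi_{F\cap F'}b=1$. We now show that the protocol amounts to a uniform choice of $\omega_F\in L_F$ for which (I1) holds.

*Idle users.* If $i$ is not a vertex of $F$, then $\Omega_F\subseteq\Omega_{K\setminus D_i}$. So $\omega_F|_{D_i}=1$ for every choice of $\omega_F$.

*Disconnected graphs.* Let $F_1$ be a component of $F$, and put $F_2=F\setminus F_1$. Every clique of $F$ is a clique of $F_1$ or of $F_2$, and these graphs have no common vertex. Hence $\Omega_{F_1}$ and $\Omega_{F_2}$ commute and generate $\Omega_F$. Each $u\in\Omega_F$ therefore has the form $u_2u_1$ with $u_k\in\Omega_{F_k}$, and applying $\pi_{F_k}$ gives $u_k=\pi_{F_k}u$.

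Thus $L_F$ has the single element $\omega_F=\omega_{F_2}\omega_{F_1}$. For a vertex $i$ of $F_1$ we have $\omega_{F_2}\in\Omega_{K\setminus D_i}$. Lemma 1(a) gives $\omega_F|_{D_i}=\omega_{F_1}|_{D_i}=s_{i,F_1}$, as required.

*Connected graphs.* Let $i$ be a vertex of $F$. By Lemma 1(c) and (I1), the map $u\mapsto u|_{D_i}$ sends $L_F$ into $M_{i,F}$. So $M_{i,F}$ is a nonempty fiber of the same homomorphism as $L_F$, and is also a coset of $B_F$. By Lemma 1(d), the map commutes with right multiplication by $B_F$. It is therefore a bijection from $L_F$ to $M_{i,F}$.

The root's uniform choice thus defines a uniform $\omega_F\in L_F$ with $s_{r,F}=\omega_F|_{D_r}$. Suppose that a parent $i$ holds $\omega_F|_{D_i}$. By Lemma 1(b), her message along $e=\{i,j\}$ is $\omega_F|_e$, which is also the $e$-part of $\omega_F|_{D_j}$. By Lemma 1(d), the map $s\mapsto s|_e$ is injective on $M_{j,F}$. So the child's element exists, is unique, and equals $\omega_F|_{D_j}$. Induction down the tree proves (I1).

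*Uniformity.* Put $\omega=\omega_K$. By (I2), $\omega_F=\pi_F\omega$ for all $F$, which gives (A.1). Conversely, each $\omega\in\Omega$ arises from exactly one sequence of choices, namely $\omega_F=\pi_F\omega$. That sequence has probability $\prod_F|B_F|^{-1}$. So $\omega$ is uniform, and the statement is proved.

**The Sampler Properties**

Define $\gamma=\omega(K)$. It lies in the subgroup generated by the $\Gamma_H$. By (A.1), user $i$ outputs
$$\gamma_i=\omega(K\setminus D_i)^{-1}\,\gamma .$$
No clique of $K\setminus D_i$ contains $i$, so $\omega(K\setminus D_i)\in\Gamma_{-i}$. This proves (S1).

By (A.1) and Lemma 1(c), $s_{j,F}=\pi_F(\omega|_{D_j})$ for all $F$. Every message that user $j$ sends or receives has the form $s_{j,F}|_e$. When she is the root for $F$, her tape for that step is a uniform index in $\{1,\dots,|B_F|\}$. This index is the position of $s_{j,F}$ in $M_{j,F}$ under a fixed ordering of $\Omega$. Hence her *entire* view is a function of $\omega|_{D_j}$.

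Let $g\in\Gamma_H$. For $j\notin H$, the set $H$ is a clique of $K\setminus D_j$, so $[g,H]\in\Omega_{K\setminus D_j}$. The substitution $\omega\mapsto[g,H]\,\omega$ preserves the uniform distribution and replaces $\gamma$ by $g\gamma$. By Lemma 1(a), it leaves $\omega|_{D_j}$ unchanged for every $j\notin H$. This proves (S2).

**Complexity**

Graphs of equal size can be processed in parallel, and each needs at most $n-1$ rounds. So there are at most $(n-1)|K|$ rounds. Each of the $2^{|K|}$ graphs uses fewer than $n$ messages of $2^{|K|}\lceil\log_2|\Gamma|\rceil$ bits. The bound follows from $n\,4^{|K|}=n\,2^{n^2-n}\le2^{n^2}$. ∎

**A.1 Lemma 1** *Let $v\in\Omega$ and $D,F\subseteq K$. Then:*

*(a) $(uv)|_D=v|_D$ for all $u\in\Omega_{K\setminus D}$.*

*(b) $(v|_D)|_{D'}=v|_{D'}$ for all $D'\subseteq D$.*

*(c) $\pi_F(v|_D)=(\pi_Fv)|_D$. In particular, $v\in\Omega_F$ implies $v|_D\in\Omega_F$.*

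*(d) $(vb)|_D=(v|_D)\,b$ for all $b\in B_F$, provided that $D\cap F\ne\emptyset$.*

**Proof** Write $\pi=\pi_{K\setminus D}$.

(a) Since $\pi u=u$, we have $(uv)|_D=(\pi v)^{-1}u^{-1}uv=v|_D$.

(b) The element $(\pi v)^{-1}$ lies in $\Omega_{K\setminus D}\subseteq\Omega_{K\setminus D'}$. Apply (a) with $D'$ in place of $D$.

(c) The homomorphisms $\pi_F$ and $\pi$ commute.

(d) Since $F\setminus D\subsetneq F$, we have $\pi b=\pi_{F\setminus D}b=1$. Hence $(vb)|_D=(\pi v)^{-1}vb$. ∎
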